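\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}\def\E{\mathbb E}\def\one{\mathbf 1}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\bf Asymptotically Exact Confidence Sets for Change Points of Nonstationary Time Series: Pointwise Coverage, Averaged Coverage and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We study confidence sets for the location of a jump in the mean when the mechanism generating the noise may differ at every time point. We assume bounded fourth moments, geometrically decaying physical dependence, nondegenerate variances and a consistent initial segmentation. For jumps that vanish but remain detectable, a blockwise studentized likelihood has the same limit under every such noise, once time is measured by accumulated information. This gives a set with asymptotically exact coverage at each location, an explicit critical value, and minimax information size among noises with the same block variances. For fixed jumps, we prove that no set of stochastically bounded size has this coverage property. We then construct a randomized set, trained on artificial jumps planted in the residuals. Its coverage is asymptotically exact on average over a cell of consecutive locations, and the cell may grow arbitrarily slowly. No averaging is needed if the noise is stationary, or locally stationary at the change. Under stationary noise of unknown law, the set is asymptotically as small as any valid set built with knowledge of that law.

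\section{Introduction}

Once a structural change has been found, one wants to know which dates are compatible with the data. The answer is governed by the few observations next to the change. Under nonstationarity, their law may be shared by no other part of the sample.

We observe
\begin{equation}
X_i=\beta_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta_i$ is constant on each segment $(k_l,k_{l+1}]$ and $0=k_0<k_1<\dots<k_{r}<k_{r+1}=n$. The $l$-th change has size $\Delta_l=\beta_{k_l+1}-\beta_{k_l}$ and spacing $s_l=\min(k_l-k_{l-1},k_{l+1}-k_l)$. All of these may depend on $n$. The noise is centered and weakly dependent, with no smoothness in time.

Cai and Zhou (2026) develop detection in this generality, but their inference on locations is more restricted. For a fixed jump, the limit in their Theorem 4.1 involves the unknown joint law of the nearby errors, and no confidence set is derived from it. For a vanishing jump, their Theorem 4.2 needs piecewise local stationarity and a long-run variance that is continuous at the change. When continuity fails, their nominal $95\%$ interval covers in about $74\%$ of simulations (their Table 5). Thus both regimes leave open whether a change can be dated at a prescribed confidence level under the conditions used to detect it.

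Earlier work falls into three groups. The first relies on likelihoods or limit laws. Hinkley (1970) and Siegmund (1988) treat parametric independent data, and Siegmund studies both likelihood ratio sets and flat-prior Bayes sets. Bai (1997), Elliott and M\"uller (2007), Eo and Morley (2015) and Casini and Perron (2018) treat small breaks in time series whose long-run variance stabilizes on each side of the break. The second group resamples. Antoch and Hu\v skov\'a (1999) and Cho and Kirch (2022) cover fixed jumps with i.i.d.\ errors, and Ng et al.\ (2026) give a bootstrap for piecewise locally stationary models. The third group is distribution-free. The conformal sets of Dandapanthula and Ramdas (2026) and Hore and Ramdas (2026) are valid in finite samples, given exchangeability within segments. Regarding efficiency, the closest result is that of Ritov (1990): for independent data, the change point can be estimated asymptotically as well as if the two distributions were known.

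In this paper we settle the question in both regimes. We work under the noise condition of Cai and Zhou, stated as (A1) below, and start from any consistent segmentation.
\begin{enumerate}
\item If $\Delta_l\to0$ and $\Delta_l^2s_l\to\infty$, asymptotically exact coverage is possible at every location, with a critical value free of the noise (Theorem \ref{t:van}). The size of the set, in units of information, is minimax given the block variances (Theorem \ref{t:vanlow}).
\item If $\Delta_l$ is fixed, asymptotically exact coverage at every location forces the size of the set to be unbounded. This holds already for independent noise (Theorem \ref{t:imp}).
\item For fixed $\Delta_l$, a set of stochastically bounded size has asymptotically exact coverage on average over $H$ consecutive locations, for any $H\to\infty$ with $H=o(s_l)$ (Theorem \ref{t:fix}). Its size is asymptotically at most that of an oracle facing stationary noise with the same time-averaged law. For stationary noise the coverage is pointwise, and the size cannot be improved (Theorem \ref{t:fixlow}).
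\end{enumerate}
To our knowledge the efficiency in the third statement is new even for stationary time series. It needs no parametric form, Markov property or density.

Several ideas are borrowed. Pratt (1961) reduced the expected size of a confidence set to a testing problem. Calibration at placebo dates appears in Edgington (1975), Andrews (2003) and Chernozhukov et al.\ (2021). Averaged coverage is familiar from Nychka (1988). Learning a sliding-window rule from the sequence to which it is applied follows Robbins (1951) and Weissman et al.\ (2005), and Li et al.\ (2024) train change detectors on simulated examples.

Section \ref{s:meth} defines the two sets. Sections \ref{s:van} and \ref{s:fix} give the theory for vanishing and fixed jumps, and Section \ref{s:con} concludes. The proofs are in the Supplementary Materials at the end.

\section{Methodology}\label{s:meth}

\subsection{Preliminary}

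Write $\|Z\|_p=(\E|Z|^p)^{1/p}$ and $\varepsilon(B)=\sum_{i\in B}\varepsilon_i$, and fix $\alpha\in(0,1)$. As in Wu (2005), let $\varepsilon_i=\mathcal G_i(\dots,e_{i-1},e_i)$ with i.i.d.\ innovations $e_i$. The measurable maps $\mathcal G_i$ may depend arbitrarily on $i$ and $n$. Let $\varepsilon_i^{(u)}$ be the result of replacing $e_u$ by an independent copy, and put $\delta_h=\max_i\|\varepsilon_i-\varepsilon_i^{(i-h)}\|_4$.

Let $\hat k_1<\dots<\hat k_{\hat r}$ be initial estimates, with $\hat k_0=0$ and $\hat k_{\hat r+1}=n$. We treat one change at a time and drop its index $l$, which may depend on $n$. So the change is at $k$, has spacing $s$, and moves the mean from $\mu_-$ to $\mu_+=\mu_-+\Delta$. Put
\[
g=\lfloor\min(\hat k_l-\hat k_{l-1},\hat k_{l+1}-\hat k_l)/4\rfloor .
\]
Let $\hat\mu_-$ and $\hat\mu_+$ be the sample means over $(\hat k-2g,\hat k-g]$ and $(\hat k+g,\hat k+2g]$. Define $\hat\Delta=\hat\mu_+-\hat\mu_-$, $\hat\nu=(\hat\mu_++\hat\mu_-)/2$, and the least squares estimate
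\[
\tilde k=\argmin_{|j-\hat k|\le g}\ \hat\Delta\sum_{i=\hat k-g+1}^{j}(X_i-\hat\nu).
\]
Ties are broken to the left. If a formula below is undefined, the reported set is empty.

\subsection{The studentized likelihood set}

Choose an integer $b\ge2$ and let $L=b^2$. Let $\mathcal J$ index the blocks $B_j=((j-1)L,jL]$ contained in $(\hat k-g,\hat k+g]$. Split $B_j$ into $b$ consecutive sub-blocks $J$ of length $b$. With $\bar X_j$ the mean over $B_j$, put
\begin{gather*}
\hat\sigma_j^2=\frac1L\sum_{J\subset B_j}\Big\{\sum_{i\in J}(X_i-\bar X_j)\Big\}^2,\qquad
w_j=\min(\log L,\hat\sigma_j^{-2}),\\
\hat I_j=\hat\Delta^2Lw_j,\qquad
\ell_j=-\hat\Delta\sum_{u\in\mathcal J,\,u\le j}w_u\sum_{i\in B_u}(X_i-\hat\nu).
\end{gather*}
Thus $\ell_j$ is a Gaussian log-likelihood in which each block has its own variance, and $\hat I_j$ estimates the information in block $j$.

Let $a_\alpha$ be the $(1-\alpha)$-quantile of $2/\xi_1+2/\xi_2$, where $\xi_1,\xi_2$ are independent standard exponential variables. Numerically, $a_{0.05}\approx84.7$. The confidence set is
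\begin{equation}
\mathcal C^{\rm st}=\bigcup\Big\{B_j:\ j\in\mathcal J,\ \sum_{u\in\mathcal J}\hat I_u\,e^{\ell_u-\ell_j}\le a_\alpha\Big\}.
\end{equation}

\begin{remark}
This is a Bayes set of the type in Siegmund (1988), with a prior that is flat in information. The weights make the drift of $\ell$ asymptotically equal to minus half its variance on every stretch. The variance profile then acts only as a change of clock, and the factors $\hat I_u$ remove it.
\end{remark}

\subsection{The placebo procedure}

For a fixed jump there is no central limit effect, so the likelihood itself has to be learned. Choose an integer $H\ge2$ and divide time into \emph{cells} $(cH,(c+1)H]$, $c\in\mathbb Z$. Put
\[
m=\lceil\sqrt{\log H}\rceil,\qquad \varrho(x)=\min\{1,\max(0,m^3x)\},
\]
and let $\kappa$ be the $N(0,m^{-2}{\rm Id})$ density on $\mathbb R^{2m}$. Algorithm \ref{alg} plants a jump in the residuals at every position of one cell. It thereby learns how a window looks when the jump is at its center, and how it looks when the jump is $t$ steps away.

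\begin{algorithm}[ht]
\caption{The placebo confidence set $\mathcal C^{\rm pl}$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\hat V$ be the cell containing $\tilde k$, and let $\hat\varepsilon_i=X_i-\hat\mu_--\hat\Delta\one(i>\tilde k)$.
\STATE For $u\in\hat V$ and $|t|\le m$, form $\hat z_{u,t}=\big(\hat\varepsilon_{u+i}+\hat\Delta\one(i>t)\big)_{-m<i\le m}$.
\STATE Put $\hat p_t(z)=H^{-1}\sum_{u\in\hat V}\kappa(z-\hat z_{u,t})$ and $\hat\pi=\hat p_0/\sum_{|t|\le m}\hat p_t$.
\STATE Let $\hat c$ be the smallest solution of $\int\varrho(\hat\pi-c)\,\hat p_0=1-\alpha$, and let $\hat\phi=\varrho(\hat\pi-\hat c)$.
\STATE Include each $j$ with $|j-\tilde k|\le\sqrt m$ in $\mathcal C^{\rm pl}$ with probability $(\kappa*\hat\phi)(x_j)$, where $x_j=(X_{j+i}-\hat\mu_-)_{-m<i\le m}$.
\end{algorithmic}
\end{algorithm}

The cells are fixed in advance. As the true change ranges over a cell, the window around it ranges, up to estimation error, over the training windows $\hat z_{u,0}$. This fact takes the place of exchangeability.

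\section{Theoretical results for vanishing jumps}\label{s:van}

We use the following assumptions.
\begin{itemize}
\item[(A1)] (Noise) $\E\varepsilon_i=0$. There are constants $K\ge1$ and $\chi\in(0,1)$ such that $\|\varepsilon_i\|_4\le K$, $\delta_h\le K\chi^h$, and $\Var\varepsilon(B)\ge|B|/K$ for every interval $B$ with $|B|\ge K$.
\item[(A2)] (Initial segmentation) $\Delta^2s\to\infty$ and $\P(\Omega)\to1$, where
\[
\Omega=\{\hat r=r,\ |\hat k_l-k_l|\le s_l/100\text{ for all }l\}.
\]
\item[(A3)] (Block length) $\Delta^2L\to0$ and $\Delta^2L^{4/3}\to\infty$.
\end{itemize}

Assumption (A1) is the noise condition of Cai and Zhou (2026) with four moments. They ask only that $\Var\varepsilon(B)$ diverge uniformly with $|B|$. This implies linear growth, because by \eqref{e:basic} the variance is additive up to a constant per cut.

Assumption (A2) is a weak form of consistency, and the method that achieves it is immaterial. For example, suppose that lower bounds $s_*$ and $\Delta_*\le1$ on all spacings and jump magnitudes are known, with $\Delta_*^4s_*^3/n\to\infty$. By \eqref{e:basic}, the noise means over all consecutive blocks of length $\lfloor s_*/1000\rfloor$ are below $\Delta_*/4$ in modulus with probability tending to one. Flag each block whose two neighbors differ in mean by more than $\Delta_*/2$, and take one point from each cluster of flags. These points satisfy (A2).

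Assumption (A3) forces $\Delta\to0$ and $L\to\infty$. Remark \ref{r:L} gives a data-driven choice of $L$.

Let $\sigma_j^2=\Var\varepsilon(B_j)/L$. Put $v_i=\sigma_j^2$ for $i\in B_j$, and $v_i=1$ in an incomplete last block. The \emph{information size} of a set is
\[
\mathcal I(\mathcal C)=\sum_{i\in\mathcal C}\Delta^2/v_i .
\]
For a two-sided standard Brownian motion $W$, let
\[
Y(t)=W(t)-|t|/2,\qquad A=\int_{\mathbb R}e^{Y(t)}dt,\qquad S_0(\alpha)=\E\{A\one(A\le a_\alpha)\}.
\]
Dufresne's (1990) identity says that $\int_0^\infty e^{Y(t)}dt$ has the law of $2/\xi_1$. Hence $\P(A\le a_\alpha)=1-\alpha$.

\begin{theorem}\label{t:van}
Under (A1)--(A3),
\[
\P(k\in\mathcal C^{\rm st})\to1-\alpha,\qquad
\E\min\{\mathcal I(\mathcal C^{\rm st}),M\}\to S_0(\alpha)\quad\text{for each fixed }M\ge a_\alpha .
\]
If the assumptions hold for a fixed number of distinct changes, their coverage events are asymptotically independent.
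\end{theorem}

No long-run variance needs to exist. The variance may break at the change, break near it, or oscillate on any scale. In such cases $\Delta^2(\tilde k-k)$ need not converge in law. The next theorem shows that the size is optimal.

\begin{theorem}\label{t:vanlow}
Let $\Delta\to0$, and let the $\varepsilon_i$ be independent $N(0,v_i)$ with $v_i$ bounded away from zero and infinity. Let $k$ range over an interval $V$ with $\Delta^2|V|\to\infty$, all other parameters being known. If a possibly randomized set $\mathcal C$ satisfies $\liminf_n\min_{k\in V}\P_k(k\in\mathcal C)\ge1-\alpha$, then
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\ \max_{k\in V}\E_k\min\{\mathcal I(\mathcal C),M\}\ge S_0(\alpha).
\]
\end{theorem}

Every noise satisfying (A1) shares its block variances with one of these Gaussian noises. So $\mathcal C^{\rm st}$ is asymptotically minimax for each profile of block variances, without knowing the profile.

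\begin{remark}\label{r:L}
Let $\upsilon$ be uniform on $[0,1]$ and independent of the data, and take
\[
b=\max\big(2,\,2^{\lfloor\upsilon-(7/8)\log_2|\hat\Delta|\rfloor}\big).
\]
By Lemma \ref{l:pilot}, $\hat\Delta/\Delta\to1$ in probability. So with probability tending to one, $b$ is unchanged when $\Delta$ replaces $\hat\Delta$. The latter choice is independent of the data and takes at most two values, both with $L\asymp|\Delta|^{-7/4}$. Theorem \ref{t:van} therefore holds for this choice under (A1), (A2) and $\Delta\to0$.
\end{remark}

\section{Theoretical results for fixed jumps}\label{s:fix}

We first show that Theorem \ref{t:van} has no counterpart for fixed jumps. Let $\mathcal N$ be the set of mean-zero densities lying between $1/2$ and $3/2$ times the standard normal density. Independent errors with densities in $\mathcal N$ satisfy (A1) with common constants.

\begin{theorem}\label{t:imp}
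Consider a single change with known levels and fixed $\Delta\ne0$. Suppose that a possibly randomized set satisfies $\P(k\in\mathcal C)\to1-\alpha$ for every sequence $k\in[n/4,3n/4]$ and every array of independent errors with densities in $\mathcal N$. Then, under i.i.d.\ $N(0,1)$ errors and $k=\lfloor n/2\rfloor$,
\[
\P(k+h\in\mathcal C)\to1-\alpha\quad\text{for every fixed }h\in\mathbb Z .
\]
In particular, $\E|\mathcal C|\to\infty$ and $|\mathcal C|$ is not bounded in probability.
\end{theorem}

This is a nonexistence result in the spirit of Bahadur and Savage (1956). It concerns exact coverage, and does not exclude conservative sets based on known constants. Its proof tailors the noise to the position of the change. We therefore hold the noise law fixed and let the position vary.

Let $V=V_n$ be a cell. For $k\in V$, let $\P_k$ be the model with the change under study at $k$. The noise law, the levels and the other changes do not depend on $k$.
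\begin{itemize}
\item[(A4)] (Cell length) $H\to\infty$ and $\Delta$ is bounded. Uniformly in $k\in V$, $H=o(s)$ and (A2) holds.
\end{itemize}

Next we define the benchmark for size. For a stationary law $Q$ on $\mathbb R^{\mathbb Z}$, let $Q_t$ be the law of $(\varepsilon_i+\Delta\one(i>t))_{i\in\mathbb Z}$ when $\varepsilon\sim Q$. This is the series as seen from a candidate date when the change lies $t$ steps later. Writing $Q_t\phi=\int\phi\,dQ_t$, put
\begin{equation}
S_Q(\alpha)=\inf\Big\{\sum_{t\in\mathbb Z}Q_t\phi:\ \phi:\mathbb R^{\mathbb Z}\to[0,1]\text{ measurable},\ Q_0\phi\ge1-\alpha\Big\}.
\end{equation}
The \emph{averaged law} of the noise is
\[
\bar Q_n=H^{-1}\sum_{u\in V}{\rm Law}\{(\varepsilon_{u+i})_{i\in\mathbb Z}\},
\]
with $\varepsilon_i=0$ outside the sample. These laws are tight, and a shift changes them by at most $2/H$ in total variation. So every subsequence has a further subsequence that converges weakly to a stationary law, and the convergence required in part (b) below can always be arranged.

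\begin{theorem}\label{t:fix}
Suppose that (A1) and (A4) hold.
\begin{itemize}
\item[(a)] If $\Delta^2\sqrt m\to\infty$, in particular if $\Delta\ne0$ is fixed, then
\[
H^{-1}\sum_{k\in V}\P_k(k\in\mathcal C^{\rm pl})\to1-\alpha .
\]
\item[(b)] If $\Delta\neq0$ is fixed and $\bar Q_n\Rightarrow Q$, then
\[
\limsup_{n\to\infty}H^{-1}\sum_{k\in V}\E_k\big(|\mathcal C^{\rm pl}|\one_\Omega\big)\le S_Q(\alpha)<\infty .
\]
\item[(c)] Let $\Delta\neq0$ be fixed and $k\in V$. Suppose that
\[
\max_{|i-k|\le2H}\|\varepsilon_i-\varepsilon_i^*\|_2=O(H^{-1/4})
\]
for a stationary sequence $\varepsilon^*$ with a fixed law $Q$. Then
\[
\P_k(k\in\mathcal C^{\rm pl})\to1-\alpha,\qquad
\limsup_{n\to\infty}\E_k\big(|\mathcal C^{\rm pl}|\one_\Omega\big)\le S_Q(\alpha).
\]
\end{itemize}
\end{theorem}

Part (a) is ordinary coverage when the date of the change is uniform on a cell and independent of the noise. Part (c) includes stationary noise. It also includes the piecewise locally stationary noise of Cai and Zhou (2026) when $k=\lfloor n\tau\rfloor$, $\tau$ is not a break of the noise, and $H\le n^{4/5}$. Indeed, freezing the mechanism at $\tau$ then costs $O(H/n)$.

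\begin{theorem}\label{t:fixlow}
Let $\Delta\ne0$ be fixed and $H\to\infty$. Let the noise be stationary with law $Q$ and $\sup_hh^{-2}\E(\varepsilon_1+\dots+\varepsilon_h)^4<\infty$. Let $\mathcal C$ be any randomized set, which may use $Q$, $V$, the levels and the other change points. If $\liminf_nH^{-1}\sum_{k\in V}\P_k(k\in\mathcal C)\ge1-\alpha$, then
\[
\lim_{M\to\infty}\liminf_{n\to\infty}H^{-1}\sum_{k\in V}\E_k\min(|\mathcal C|,M)\ge S_Q(\alpha).
\]
\end{theorem}

Since $\P_k(\Omega)\to1$, the upper and lower bounds match. For every stationary noise satisfying (A1), ignorance of its law costs nothing asymptotically. The gain over variance-based methods can be arbitrarily large. For instance, if the noise is integer valued and $\Delta=1/2$, then $S_Q(\alpha)=1-\alpha$ however large the variance is.

\begin{remark}
For nonstationary noise, we do not claim to match an oracle that knows each $\mathcal G_i$. There is, however, a natural sense in which (b) is sharp. Draw the sequence $(\mathcal G_i)$ from a stationary ergodic process, independently of the innovations, so that every path satisfies (A1) with common constants. Let $Q$ be the unconditional law of the noise. By the ergodic theorem, the conditional averaged laws converge to $Q$ in probability. Theorem \ref{t:fixlow} applies to $Q$. So a valid set that is not told the path cannot improve on $S_Q(\alpha)$ on average over paths.
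\end{remark}

Finally, the user does not have to decide which regime applies.

\begin{corollary}\label{c:all}
Let $\upsilon'$ be uniform on $[1,2]$ and independent of everything else. Report $\mathcal C=\mathcal C^{\rm pl}$ if $|\hat\Delta|>\upsilon'm^{-1/8}$. Otherwise report $\mathcal C=\mathcal C^{\rm st}$, with $L$ as in Remark \ref{r:L}. Under (A1) and (A4),
\[
H^{-1}\sum_{k\in V}\P_k(k\in\mathcal C)\to1-\alpha .
\]
\end{corollary}

\section{Concluding remark}\label{s:con}

Under (A1) and a consistent initial segmentation, dating a change does not require local stationarity. Vanishing jumps admit asymptotically exact pointwise coverage. For fixed jumps and sets of bounded size this is impossible, but averaging over a slowly growing cell restores exactness.

The results are asymptotic, and we have not studied finite-sample performance. The sets need not be intervals. The window in Algorithm \ref{alg} grows very slowly, so a practical version would probably need a more structured classifier. Simultaneous coverage of a diverging number of changes is not addressed.

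\appendix
\section{Supplementary Materials: proofs}

The constant $C$ does not depend on $n$ or $k$. By symmetry we take $\Delta>0$.

\subsection{Auxiliary results}

The first lemma is standard (Wu, 2005, 2007).

\begin{lemma}\label{l:max}
Let each $Z_u$ be a centered function of $(\dots,\eta_{u-1},\eta_u)$, where the $\eta_u$ are i.i.d. Put $\Theta_p=\sum_{h\ge0}\sup_u\|Z_u-Z_u^{(u-h)}\|_p$. For $p\in\{2,4\}$ and $x,y>0$,
\begin{gather*}
\Big\|\max_{t\le N}\Big|\sum_{u=1}^{t}Z_u\Big|\Big\|_p\le C\Theta_p\sqrt N,\\
\P\Big(\Big|\sum_{u=1}^{t}Z_u\Big|\ge yt\text{ for some }t\ge x\Big)\le\frac{C\Theta_2^2}{xy^2}.
\end{gather*}
The same bounds hold from any starting point and for sums running to the left.
\end{lemma}

\begin{proof}
Let $\mathcal P_v=\E(\cdot\mid\eta_i,i\le v)-\E(\cdot\mid\eta_i,i<v)$. Then $Z_u=\sum_{h\ge0}\mathcal P_{u-h}Z_u$ and $\|\mathcal P_{u-h}Z_u\|_p\le\|Z_u-Z_u^{(u-h)}\|_p$. For each $h$, the terms $\mathcal P_{u-h}Z_u$ are martingale differences in $u$. The inequalities of Doob and Burkholder give the first bound. Leftward sums are differences of rightward sums. The second bound follows from Chebyshev's inequality on the ranges $2^ix\le t<2^{i+1}x$.
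\end{proof}

For an interval $B$, put $\varepsilon^\circ(B)=\E\{\varepsilon(B)\mid e_i,i\in B\}$. These variables are independent for disjoint intervals. The projection argument also gives $|\Cov(\varepsilon_i,\varepsilon_{i+h})|\le C\chi^h$ and $\|\varepsilon_i-\E(\varepsilon_i\mid e_{i-h},\dots,e_i)\|_4\le\sum_{u>h}\delta_u$. Hence, for adjacent intervals $B$ and $B'$,
\begin{equation}\label{e:basic}
\|\varepsilon(B)\|_4\le C|B|^{1/2},\quad
\|\varepsilon(B)-\varepsilon^\circ(B)\|_4\le C,\quad
|\Cov\{\varepsilon(B),\varepsilon(B')\}|\le C .
\end{equation}

\begin{lemma}\label{l:pilot}
Under (A1), for $s$ large and $x>0$,
\[
\E\{(\hat\mu_\pm-\mu_\pm)^2\one_\Omega\}\le C/s,\qquad
\P(\Omega,\ |\tilde k-k|>x)\le C/(\Delta^2x).
\]
\end{lemma}

\begin{proof}
On $\Omega$ we have $0.24s\le g\le0.26s$. The two averaging intervals then lie in $(k-s,k]$ and $(k,k+s]$, so Lemma \ref{l:max} gives the first bound.

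The second event is empty for $x\ge s$, so let $x<s$. On $\Omega$, both level errors are at most $\Delta/4$, outside an event of probability $C/(\Delta^2s)$. In that case $|\tilde k-k|=t$ forces the sum of the $t$ errors between $k$ and $\tilde k$ to have modulus at least $t\Delta/4$. Apply Lemma \ref{l:max} again.
\end{proof}

\subsection{Proof of Theorem \ref{t:van}}

Consider the blocks contained in $(k-s,k+s]$. On $\Omega$ they include all blocks indexed by $\mathcal J$. Let $B_{j_0}$ contain $k$, and put
\[
d=\Delta\sqrt L,\quad U_j=\varepsilon(B_j)/\sqrt L,\quad U_j^\circ=\varepsilon^\circ(B_j)/\sqrt L,\quad I_j=d^2/\sigma_j^2 .
\]
By (A1), $I_j\asymp d^2$ uniformly in $j$. By (A3), $d\to0$ and $dL^{1/6}\to\infty$. Define the information clock by $t_{j_0}=0$ and $t_j-t_{j-1}=I_j$.

\medskip\noindent\emph{Step 1: the weights.}
Computed from the noise alone, $\hat\sigma_j^2$ equals $L^{-1}\sum_J\varepsilon(J)^2-U_j^2/b$. By \eqref{e:basic} and independence,
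\begin{gather*}
\|\varepsilon(J)^2-\varepsilon^\circ(J)^2\|_2\le C\sqrt b,\qquad
\Big\|\sum_J\{\varepsilon^\circ(J)^2-\E\varepsilon^\circ(J)^2\}\Big\|_2\le Cb^{3/2},\\
\Big|\sum_J\E\varepsilon(J)^2-L\sigma_j^2\Big|\le Cb .
\end{gather*}
So $\|\hat\sigma_j^2-\sigma_j^2\|_2\le CL^{-1/4}$. The mean affects only $\hat\sigma_{j_0}$. As $\hat\sigma_{j_0}$ is a seminorm of the data, it changes by at most $\Delta\sqrt b=dL^{-1/4}$, and the bound holds for $j_0$ too.

Once $\log L\ge K$, the difference $|w_j-\sigma_j^{-2}|$ is at most $\log L$, and also at most $K\log L\,|\hat\sigma_j^2-\sigma_j^2|$. Hence, uniformly in $j$,
\begin{equation}\label{e:w}
\|w_j-\sigma_j^{-2}\|_2\le CL^{-1/4}\log L=o(d),\qquad \|w_j\|_4\le C .
\end{equation}

\medskip\noindent\emph{Step 2: bounded information times.}
For $j\ne j_0$,
\begin{equation}\label{e:inc}
\ell_j-\ell_{j-1}=-\theta\,d\,w_j\,(U_j\pm\theta_\pm d/2),\qquad\hat I_j=\theta^2d^2w_j ,
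\end{equation}
where the sign is that of $j-j_0$, $\theta=\hat\Delta/\Delta$, and $\theta_\pm=\pm2(\mu_\pm-\hat\nu)/\Delta$. By Lemma \ref{l:pilot}, $\theta$ and $\theta_\pm$ tend to one in probability. The increment at $j_0$ is $O_p(d)$.

Fix $T$. There are $O(d^{-2})$ blocks with $|t_j|\le T$. They lie within $o(s)$ of $k$, so on $\Omega$ they eventually belong to $\mathcal J$. By \eqref{e:basic} and \eqref{e:w},
\[
\E|dw_jU_j-dU_j^\circ/\sigma_j^2|+\E|d^2w_j-I_j|=o(d^2),
\]
so the sum of these errors over those blocks is $o_p(1)$.

The variables $dU_j^\circ/\sigma_j^2$ are independent and centered, with variances $I_j\{1+o(1)\}$ and fourth moments $O(d^4)$. They satisfy Lindeberg's condition. By the invariance principle for triangular arrays (Prokhorov, 1956), their partial sums, indexed by accumulated variance, converge to Brownian motion. Put $Y_n(t)=\ell_j-\ell_{j_0}$ for $t_{j-1}<t\le t_j$. We obtain
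\begin{equation}\label{e:loc}
Y_n\Rightarrow Y\ \text{uniformly on compact sets},\qquad\sum_{|t_j|\le T}|\hat I_j-I_j|=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: large information times.}
Regard $w_j$ and $w_jU_j$ as functions of the block innovations $\eta_u=(e_i)_{i\in B_u}$. By \eqref{e:w} their $\mathcal L_2$ norms are bounded, which controls lags $0$ and $1$. For $h\ge2$, replacing $\eta_{j-h}$ changes $(\varepsilon_i)_{i\in B_j}$ by a vector whose $\ell_1$ norm is at most $C\chi^{(h-1)L}$ in $\mathcal L_4$. Both $U_j$ and $\hat\sigma_j$ are $1$-Lipschitz in $\ell_1$. The weight $w_j$ is at most $\log L$ and is $2(\log L)^{3/2}$-Lipschitz in $\hat\sigma_j$. Thus $\Theta_2\le C$ for both centered sequences. Moreover, \eqref{e:w} gives $\E w_jU_j=o(d)$ and $\E w_j=\sigma_j^{-2}+o(1)$.

Apply Lemma \ref{l:max} to both sequences on each side of $j_0$, with $x\asymp T/d^2$ and $y$ a small multiple of $d$. By \eqref{e:inc}, with probability at least $1-C/T-o(1)$, every $j\in\mathcal J$ with $|t_j|\ge T$ satisfies
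\begin{equation}\label{e:tail}
\ell_j-\ell_{j_0}\le-|t_j|/4,\qquad\sum_{u=\min(j,j_0)}^{\max(j,j_0)}\hat I_u\le2|t_j| .
\end{equation}
For integer $T$, these blocks then contribute at most $\sum_{h\ge T}4(h+1)e^{-h/4}$ to
\[
A_n=\sum_{u\in\mathcal J}\hat I_ue^{\ell_u-\ell_{j_0}} .
\]
Together with \eqref{e:loc}, letting $T\to\infty$ shows that $(Y_n,A_n)\Rightarrow(Y,A)$.

\medskip\noindent\emph{Step 4: coverage and size.}
On $\Omega$, $k\in\mathcal C^{\rm st}$ if and only if $A_n\le a_\alpha$. The law of $A$ is continuous, so the coverage tends to $1-\alpha$. For distinct changes, the variables $U_j^\circ$ of Step 2 use disjoint innovations. This gives the asymptotic independence.

A block is retained if and only if $\ell_j-\ell_{j_0}\ge\log(A_n/a_\alpha)$. By \eqref{e:tail}, the probability of retaining a block with $|t_j|\ge T$ vanishes as $n\to\infty$ and then $T\to\infty$. Almost surely, all level sets of $Y$ are Lebesgue null. The continuous mapping theorem therefore gives
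\[
\mathcal I(\mathcal C^{\rm st})\Rightarrow\Lambda={\rm Leb}\{t:A\le a_\alpha e^{Y(t)}\}\le a_\alpha .
\]
By the Cameron--Martin formula, under the measure $e^{Y(t)}d\P$ the process $Y(t+\cdot)-Y(t)$ has the original law of $Y$. Hence $\P(A\le a_\alpha e^{Y(t)})=\E\{e^{Y(-t)}\one(A\le a_\alpha)\}$. Integrating over $t$ gives $\E\Lambda=S_0(\alpha)$. \qed

\subsection{Proof of Theorem \ref{t:vanlow}}

Put $\iota_i=\Delta^2/v_i$ and $t_j=\sum_{i\le j}\iota_i$. Fix $T$, and write $j\sim k$ if $j,k\in V$ and $|t_j-t_k|\le T$. A change of measure gives
\begin{equation}\label{e:pratt}
\sum_{k\in V}\iota_k\,\E_k\sum_{j\sim k}\iota_j\one(j\in\mathcal C)
=\sum_{j\in V}\iota_j\,\E_j\{\one(j\in\mathcal C)A_{j,T}\},
\end{equation}
where $A_{j,T}=\sum_{k\sim j}\iota_k\,d\P_k/d\P_j$. The inner sum on the left is eventually at most $\min\{\mathcal I(\mathcal C),2T+1\}$.

Under $\P_j$, the vector $(\log d\P_k/d\P_j)_k$ has exactly the law of $(Y(t_k-t_j))_k$. So $A_{j,T}$ is distributed as a Riemann sum for $A^T=\int_{-T}^Te^{Y(t)}dt$. It converges in law uniformly over those $j$ whose information distance from both ends of $V$ exceeds $T$. These $j$ carry a fraction $1-o(1)$ of the total weight $\sum_{j\in V}\iota_j$. Also,
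\[
\one(j\in\mathcal C)A_{j,T}\ge a_\alpha\one(j\in\mathcal C)-(a_\alpha-A_{j,T})_+ .
\]
Dividing \eqref{e:pratt} by the total weight, we get
\[
\liminf_n\max_{k\in V}\E_k\min\{\mathcal I(\mathcal C),2T+1\}\ge a_\alpha(1-\alpha)-\E(a_\alpha-A^T)_+ .
\]
As $T\to\infty$, the right side tends to $a_\alpha(1-\alpha)-\E(a_\alpha-A)_+=S_0(\alpha)$. \qed

\subsection{Proof of Theorem \ref{t:imp}}

We treat $h>0$; the case $h<0$ is symmetric. Let the errors outside $(k,k+h]$ be standard normal, and put
\[
f_n(x)=\P\big\{k+h\in\mathcal C\mid(X_i-\mu_-)_{k<i\le k+h}=x\big\}.
\]
This function is the same whether the change is at $k$ or at $k+h$. Every subsequence has a further subsequence along which $f_n$ converges weakly$^*$ in $L^\infty(\mathbb R^h)$ to some $f$. The hypothesis, applied with the change at $k+h$, gives
\begin{equation}\label{e:sim}
\int f(x)\prod_{i=1}^hq_i(x_i)\,dx=1-\alpha\qquad\text{for all }q_1,\dots,q_h\in\mathcal N .
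\end{equation}

Fix $q_2,\dots,q_h$, and let $F(x_1)$ be the integral of $f$ against them. Let $\varphi$ be the standard normal density. If $\omega$ is bounded and $\int\omega\varphi=\int x\omega\varphi=0$, then $(1+c\omega)\varphi\in\mathcal N$ for small $c$. So \eqref{e:sim} gives $\int F\omega\varphi=0$. A linear functional that vanishes on the common kernel of two others is a linear combination of them. Hence $F$ is almost everywhere affine. Being bounded, it is constant, and the constant is $1-\alpha$.

Thus \eqref{e:sim} holds with an arbitrary probability density in place of $q_1$. Repeating the argument for each coordinate, it holds for arbitrary densities $q_1,\dots,q_h$. Taking all of them to be $N(\Delta,1)$ gives the model with standard normal errors and change at $k$. This proves the limit.

Finally, the number of points of $\mathcal C$ in $(k,k+R]$ is at most $R$, and its mean tends to $(1-\alpha)R$. So it exceeds $(1-\alpha)R/2$ with probability at least $(1-\alpha)/2-o(1)$. Since $R$ is arbitrary, the last assertions follow. \qed

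\subsection{A screening lemma}

For $1\le R\le m\le\infty$, let $E_{R,m}$ be the set of $z$ such that
\[
\frac1h\sum_{i=-h+1}^0z_i<\frac\Delta2<\frac1h\sum_{i=1}^hz_i\qquad\text{for all integers }h\in[R,m].
\]

\begin{lemma}\label{l:screen}
Fix $\Delta>0$. Let $(Z_i)$ satisfy $\E(\sum_{i\in B}Z_i)^4\le C_0|B|^2$ for all intervals $B$, and let $P_t$ be the law of $(Z_i+\Delta\one(i>t))_i$. Then
\[
P_0(E_{R,m}^c)+\sum_{R\le|t|\le m}P_t(E_{R,m})\le C_1/R,
\]
where $C_1$ depends only on $C_0$ and $\Delta$. For a stationary law $Q$ with this moment bound, $S_Q$ is finite and continuous on $(0,1)$.
\end{lemma}

\begin{proof}
A mean of $h$ consecutive $Z_i$ has modulus at least $\Delta/2$ with probability at most $16C_0/(\Delta^4h^2)$. Under $P_0$, leaving $E_{R,m}$ requires such a deviation for some $h\ge R$. Under $P_t$ with $R\le|t|\le m$, entering $E_{R,m}$ requires one for $h=|t|$. Summing proves the bound.

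Taking $\phi=\one_{E_{R,\infty}}$ with $R$ large shows that $S_Q$ is finite. Mixing two rules shows that it is convex, and hence continuous.
\end{proof}

By \eqref{e:basic} and Fatou's lemma, the laws $Q$ in Theorem \ref{t:fix} satisfy this moment bound.

\subsection{Proof of Theorem \ref{t:fix}}

Let $z_{u,t}=(\varepsilon_{u+i}+\Delta\one(i>t))_{-m<i\le m}$, and define
\begin{gather*}
p_t^u(z)=\E\kappa(z-z_{u,t}),\qquad p_t=H^{-1}\sum_{u\in V}p_t^u,\qquad p=\sum_{|t|\le m}p_t,\\
\pi=p_0/p,\qquad\psi_c=\varrho(\pi-c).
\end{gather*}
These functions are deterministic and do not depend on $k$. We shall trap $\hat\phi$ between two of the $\psi_c$, up to a negligible error. Note that $m^{Cm}=H^{o(1)}$ for every $C$. In particular, $\kappa$ and its gradient are bounded by $H^{o(1)}$.

Call $k\in V$ \emph{interior} if $[k-m,k+m]\subset V$. At most $2m$ locations are not interior, and $|\mathcal C^{\rm pl}|\le2\sqrt m+1$. So these locations contribute $o(1)$ to the averages in (a) and (b). In Steps 1--3, $k$ is interior, all bounds are uniform in $k$, and we assume only what is assumed in (a).

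\medskip\noindent\emph{Step 1: the training densities.}
Let $p_t^\circ(z)=H^{-1}\sum_{u\in V}\kappa(z-z_{u,t})$. For $\omega\in\mathbb R^{2m}$, the sequences $\cos(\omega^\top z_{u,t})$ and $\sin(\omega^\top z_{u,t})$ are functions of $(\dots,e_{u+m})$ with $\Theta_2\le C|\omega|_1$. Fourier inversion and Lemma \ref{l:max} give
\[
\E\|p_t^\circ-p_t\|_\infty\le\frac{CH^{-1/2}}{(2\pi)^{2m}}\int|\omega|_1e^{-|\omega|^2/(2m^2)}d\omega=H^{-1/2+o(1)},
\]
where $2\pi$ is the usual constant. Let $\Gamma$ be the part of $\Omega$ on which
\[
|\hat\mu_\pm-\mu_\pm|\le H^{-1/4},\qquad|\tilde k-k|\le m/2,\qquad\max_{|t|\le m}\|p_t^\circ-p_t\|_\infty\le H^{-1/4}.
\]
By Lemma \ref{l:pilot} and Markov's inequality,
\begin{equation}\label{e:good}
\P_k(\Omega\setminus\Gamma)\le\frac{C}{\Delta^2m}=o(m^{-1/2}),\qquad\P_k(|\tilde k-k|>\sqrt m)\to0 .
\end{equation}

On $\Gamma$ we have $\hat V=V$. Since $H=o(s)$, no training window meets another change. At most $3m$ values of $u$ give windows that meet the stretch between $k$ and $\tilde k$. For all other $u$, each coordinate of $\hat z_{u,t}-z_{u,t}$ is at most $3H^{-1/4}$ in modulus. Hence, for large $n$,
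\begin{equation}\label{e:sup}
\max_{|t|\le m}\|\hat p_t-p_t\|_\infty\le H^{-1/5}\qquad\text{on }\Gamma .
\end{equation}

\medskip\noindent\emph{Step 2: deterministic brackets.}
The box $[-m^2,m^2]^{2m}$ has volume $H^{o(1)}$. By Chebyshev's inequality, each $p_t$ has mass at most $Cm^{-3}$ outside it. So the set $D=\{p<H^{-1/10}\}$ satisfies $\int_Dp\to0$. For the same reason, on $\Gamma$,
\[
\int|\hat p_0-p_0|=2\int(p_0-\hat p_0)_+\le H^{-1/5+o(1)}+Cm^{-3}.
\]
Put $\hat p=\sum_t\hat p_t$. Then $\hat\pi-\pi=\{\hat p_0-p_0+\hat\pi(p-\hat p)\}/p$. By \eqref{e:sup}, this is at most $(2m+2)H^{-1/10}$ in modulus outside $D$. As $\varrho$ is $m^3$-Lipschitz, on $\Gamma$ and for large $n$,
\[
|\hat\phi-\psi_{\hat c}|\le f:=\one_D+H^{-1/11},\qquad\text{and}\qquad\int fp\to0 .
\]

Since $\int\hat\phi\hat p_0=1-\alpha$ and $p_0\le p$, there is a deterministic sequence $\zeta\to0$ such that $|\int\psi_{\hat c}\,p_0-(1-\alpha)|<\zeta$ on $\Gamma$. The map $c\mapsto\int\psi_cp_0$ decreases continuously from $1$ to $0$. Choose deterministic $c_\pm$ such that $\psi^\pm=\psi_{c_\pm}$ satisfy $\int\psi^\pm p_0=1-\alpha\pm\zeta$. Then $c_+<\hat c<c_-$ on $\Gamma$, and so
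\begin{equation}\label{e:br}
\psi^--f\le\hat\phi\le\psi^++f\qquad\text{on }\Gamma .
\end{equation}

\medskip\noindent\emph{Step 3: averaging.}
For $j=k-t$ with $|t|\le m$, every coordinate of $x_j-z_{j,t}$ equals $\mu_--\hat\mu_-$. The function $\kappa*\hat\phi$ is $m$-Lipschitz in the Euclidean norm. So on $\Gamma$, replacing $x_j$ by $z_{j,t}$ changes the inclusion probability by at most $H^{-1/4+o(1)}$. On $\Gamma$, every candidate also satisfies $|j-k|\le m$ for large $n$. Now \eqref{e:good} and \eqref{e:br} give
\begin{gather}
\int(\psi^--f)p_0^k-o(1)\le\P_k(k\in\mathcal C^{\rm pl})\le\int(\psi^++f)p_0^k+o(1),\label{e:cov}\\
\E_k(|\mathcal C^{\rm pl}|\one_\Omega)\le\sum_{|t|\le m}\int(\psi^++f)p_t^{k-t}+o(1).\label{e:size}
\end{gather}
The average of $p_0^k$ over $k\in V$ is $p_0$, so \eqref{e:cov} proves (a). For each $t$, the index $k-t$ stays in $V$ as $k$ ranges over the interior. So \eqref{e:size} bounds the averaged size by $\int\psi^+p+o(1)$.

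\medskip\noindent\emph{Step 4: a Neyman--Pearson inequality.}
Let $\psi:\mathbb R^{2m}\to[0,1]$ satisfy $\int\psi p_0\ge1-\alpha+\zeta$. We have $\psi^+=1$ where $\pi\ge c_++m^{-3}$, and $\psi^+=0$ where $\pi\le c_+$. Hence $(\psi^+-\psi)(\pi-c_+)\ge-m^{-3}$ everywhere. Integrating against $p$, which has mass $2m+1$, gives
\[
c_+\int(\psi^+-\psi)p\le(2m+1)m^{-3}.
\]
Also $\alpha-\zeta=\int(1-\psi^+)\pi p\le(c_++m^{-3})(2m+1)$, so eventually $c_+\ge\alpha/(3m)$. Therefore
\begin{equation}\label{e:np}
\int\psi^+p\le\int\psi p+\frac9{\alpha m}.
\end{equation}

\medskip\noindent\emph{Step 5: comparison with the oracle.}
Now let $\Delta$ be fixed and $\bar Q_n\Rightarrow Q$. Take $\gamma\in(0,\alpha/4)$, and choose $\phi$ with
\[
Q_0\phi\ge1-\alpha+4\gamma,\qquad\sum_tQ_t\phi\le S_Q(\alpha-4\gamma)+\gamma .
\]
The densities $p_t^u$ are those of the laws $P_t$ in Lemma \ref{l:screen}, with $Z_i$ equal to $\varepsilon_{u+i}$ plus independent $N(0,m^{-2})$ noise. The lemma applies with a common constant $C_1$. Fix $R\ge\max(1,C_1/\gamma)$.

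Bounded continuous functions of finitely many coordinates are dense in $L^1$ of the finite measure $\sum_{|t|<R}Q_t$. Choose such a function $\phi'$, with values in $[0,1]$, satisfying $\sum_{|t|<R}Q_t|\phi'-\phi|\le\gamma$. Weak convergence and $m\to\infty$ give $\int\phi'p_t\to Q_t\phi'$ for each fixed $t$. Thus $\psi=\phi'\one_{E_{R,m}}$ satisfies
\[
\int\psi p_0\ge1-\alpha+2\gamma-o(1),\qquad\int\psi p\le S_Q(\alpha-4\gamma)+3\gamma+o(1).
\]
For large $n$ it is admissible in \eqref{e:np}. Let $\gamma\to0$ and use the continuity of $S_Q$. This gives $\limsup_n\int\psi^+p\le S_Q(\alpha)$ and proves (b).

\medskip\noindent\emph{Step 6: proof of (c).}
Now $k$ need not be interior. Redefine $p_t$ as the density $p_t^u$ computed from $\varepsilon^*$, which does not depend on $u$. Redefine $p$, $\pi$ and $\psi_c$ accordingly. The assumed coupling gives
\begin{equation}\label{e:ls}
\|p_t^u-p_t\|_\infty+\int|p_t^u-p_t|\le H^{-1/4+o(1)}\qquad(|u-k|\le H+m,\ |t|\le m).
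\end{equation}
When $|\tilde k-k|\le m/2$, the cell $\hat V$ is one of at most two deterministic cells. In the definition of $\Gamma$, require for each of these cells that its $p_t^\circ$ lie within $H^{-1/4}$ of its own expectation. Then \eqref{e:good} still holds, and \eqref{e:ls} gives \eqref{e:sup} for the new $p_t$.

Steps 2, 4 and 5 and the bounds \eqref{e:cov}--\eqref{e:size} now apply unchanged. By \eqref{e:ls}, replacing $p_t^{k-t}$ by $p_t$ in these two bounds costs $o(1)$ in total. So both conclusions hold without averaging. \qed

\subsection{Proof of Theorem \ref{t:fixlow}}

For $k\in V$, the data are a known function of the sequence $y_i=\varepsilon_i+\Delta\one(i>k)$, $i\in\mathbb Z$. So for $j\in V$, the conditional probability of $j\in\mathcal C$ equals $\phi_j((y_{j+i})_i)$ for a measurable $\phi_j$ that does not depend on $k$. By stationarity, $\P_k(j\in\mathcal C)=Q_{k-j}\phi_j$.

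Put $\phi=H^{-1}\sum_{j\in V}\phi_j$. Then $Q_0\phi$ is the averaged coverage. At most $R^2$ pairs $(j,t)$ with $j\in V$ and $|t|<R$ have $j+t\notin V$. Hence
\[
\sum_{|t|<R}Q_t\phi\le H^{-1}\sum_{k\in V}\E_k\min(|\mathcal C|,2R)+R^2/H .
\]
By Lemma \ref{l:screen}, $Q_0(\phi\one_{E_{R,\infty}})\ge1-\alpha-2C_1/R$ for large $n$. The terms with $|t|\ge R$ contribute at most $C_1/R$ to the size of this rule. So, for large $R$,
\[
S_Q(\alpha+2C_1/R)\le\liminf_nH^{-1}\sum_{k\in V}\E_k\min(|\mathcal C|,2R)+C_1/R .
\]
Let $R\to\infty$ and use the continuity of $S_Q$. \qed

\subsection{Proof of Corollary \ref{c:all}}

Uniformly in $k\in V$, $\hat\Delta/\Delta\to1$ in probability, and $\log\upsilon'$ has a bounded density. So with probability tending to one, the same procedure is selected when $\Delta$ replaces $\hat\Delta$. That selection is independent of the data.

It can pick $\mathcal C^{\rm pl}$ only if $|\Delta|>m^{-1/8}$. Along such $n$, $\Delta^2\sqrt m\to\infty$ and Theorem \ref{t:fix}(a) applies. It can pick $\mathcal C^{\rm st}$ only if $|\Delta|\le2m^{-1/8}$. Along such $n$, Theorem \ref{t:van} and Remark \ref{r:L} apply to every sequence $k\in V$, and hence uniformly in $k$. In both cases the averaged coverage tends to $1-\alpha$. \qed

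\section*{References}
\small
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica}, 71, 1661--1694.
\item Antoch, J. and Hu\v skov\'a, M. (1999). Estimators of changes. In \emph{Asymptotics, Nonparametrics, and Time Series}. Marcel Dekker.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1115--1122.
\item Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Rev. Econ. Stat.}, 79, 551--563.
\item Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. arXiv:2608.13352.
\item Casini, A. and Perron, P. (2018). Generalized Laplace inference in multiple change-points models. arXiv:1803.10871.
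\item Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.}, 116, 1849--1864.
\item Cho, H. and Kirch, C. (2022). Bootstrap confidence intervals for multiple change points based on moving sum procedures. arXiv:2106.12844.
\item Dandapanthula, S. and Ramdas, A. (2026). Offline changepoint localization using a matrix of conformal p-values.
\item Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.}, 39--79.
\item Edgington, E. S. (1975). Randomization tests for one-subject operant experiments. \emph{J. Psychol.}, 90, 57--68.
\item Elliott, G. and M\"uller, U. K. (2007). Confidence sets for the date of a single break in linear time series regressions. \emph{J. Econometrics}, 141, 1196--1218.
\item Eo, Y. and Morley, J. (2015). Likelihood-ratio-based confidence sets for the timing of structural breaks. \emph{Quant. Econ.}, 6, 463--497.
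\item Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika}, 57, 1--17.
\item Hore, R. and Ramdas, A. (2026). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.
\item Li, J., Fearnhead, P., Fryzlewicz, P. and Wang, T. (2024). Automatic change-point detection in time series via deep learning. \emph{J. R. Stat. Soc. B}, 86, 273--285.
\item Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y. and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.
\item Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.}, 83, 1134--1143.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56, 549--567.
\item Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. \emph{Theory Probab. Appl.}, 1, 157--214.
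\item Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. \emph{Ann. Statist.}, 18, 1829--1839.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}
\item Siegmund, D. (1988). Confidence sets in change-point problems. \emph{Int. Stat. Rev.}, 56, 31--48.
\item Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S. and Weinberger, M. J. (2005). Universal discrete denoising: known channel. \emph{IEEE Trans. Inform. Theory}, 51, 5--28.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102, 14150--14154.
\item Wu, W. B. (2007). Strong invariance principles for dependent random variables. \emph{Ann. Probab.}, 35, 2294--2320.
\end{list}
\end{document}
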